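# Gradient-Ordered Trajectories Cannot Attain the Worst-Case Prediction Rate of the LASSO

Claude

*Autonomous unpublished manuscript*

A continuous descent trajectory is called ordered if every coefficient moves in the direction of its negative gradient and a larger absolute gradient never receives a smaller speed. Examples are all small-step limits of threshold gradient descent with arbitrary adaptive thresholds, steepest descent in any symmetric norm, and forward stagewise regression. This article identifies the best worst-case prediction exponent of the whole class in the Gaussian linear model with unit-norm columns and true coefficients in the unit $\ell_1$ ball. It equals the exponent of forward stagewise regression and lies between $1/3$ and $0.42$, whereas the LASSO has exponent $1/2$. The lower bound uses a signal with two nonzero coefficients and designs with repeated columns and $\log p=O(\log^2 n)$. It holds simultaneously at all points of all ordered trajectories, including those steered with knowledge of the true coefficients. A polynomial gap to the LASSO remains when the ordering is required only up to a fixed factor.

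**Key Words:** Boosting; Early stopping; Implicit regularization; Steepest descent; Threshold gradient descent.

## 1. INTRODUCTION

A regularized regression estimate can be obtained by minimizing a penalized loss or by stopping a descent trajectory early. Friedman and Popescu (2004) proposed to construct such trajectories directly from the gradient. Their threshold gradient descent (TGD) moves only the coefficients whose absolute gradients are at least a fraction $\tau$ of the largest. Small $\tau$ is meant to imitate ridge regression and large $\tau$ the LASSO. Zhang (2007) placed these methods in the framework of continuous generalized gradient descent (GGD). He observed that thresholds may adapt to the design and to the trajectory itself, and he left the probabilistic properties of the resulting estimators open. We ask whether any way of steering a trajectory by the sizes of its gradients can deliver the prediction guarantee of the $\ell_1$ penalty.

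Consider the linear model, divided through by $\sqrt n$,
$$
y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,I_n/n),\qquad \|\beta^*\|_1\le 1, \tag{1.1}
$$
where the columns $x_1,\dots,x_p$ of $X$ have Euclidean norm one. The prediction error is $\mathrm{Err}(\beta)=\|X(\beta-\beta^*)\|^2$. A trajectory is a locally absolutely continuous curve $\beta(t)$ with $\beta(0)=0$. Its negative gradient is $g(t)=X^{tr}\{y-X\beta(t)\}$, and $g^*(t)=\max_j|g_j(t)|$. For $\kappa\ge1$, we call the trajectory *$\kappa$-ordered* if, for almost all $t$ and all $i,j$,
$$
\dot\beta_j\,g_j\ge0, \tag{1.2}
$$
$$
|g_i|>\kappa|g_j|\quad\Longrightarrow\quad|\dot\beta_j|\le\kappa|\dot\beta_i|. \tag{1.3}
$$
For $\kappa=1$ we simply say *ordered*. Nothing else is assumed. The velocity may depend on the design, the past, validation data, or $\beta^*$ itself.

The benchmark is the LASSO. Put $\lambda_0=2\{\log(2p)/n\}^{1/2}$. The event $\|X^{tr}\varepsilon\|_\infty\le\lambda_0$ has probability at least $1-1/p$. On this event the Kuhn–Tucker conditions for the LASSO $\hat\beta$ with penalty $\lambda_0\|\beta\|_1$ give the well-known bound
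$$
\mathrm{Err}(\hat\beta)\le2\lambda_0 \tag{1.4}
$$
for every design. The exponent $1/2$ of $n$ in (1.4) is minimax (Raskutti, Wainwright, and Yu 2011).

Section 2 gives examples and states the two theorems. For every fixed $\kappa$, all $\kappa$-ordered trajectories miss (1.4) by a power of $n$ on suitable designs. For $\kappa=1$, the best worst-case exponent is that of forward stagewise regression. Section 3 contains the main device, a design on which every $\kappa$-ordered trajectory either overfits or follows a nearly greedy path in a prescribed dictionary. Section 4 applies it to an explicit dictionary. Section 5 proves the upper bound, and Section 6 the matching lower bound. Section 7 discusses the scope of the results.

Earlier comparisons of descent with penalization mostly concern one algorithm at a time. Ali, Kolter, and Tibshirani (2019) bounded the risk of gradient flow by 1.69 times that of ridge regression. Paik, Zhou, Telgarsky, and Tibshirani (2025) give related bounds for gradient and mirror descent. Forward stagewise regression agrees with the LASSO under a monotonicity condition, but not in general (Efron, Hastie, Johnstone, and Tibshirani 2004; Hastie, Taylor, Tibshirani, and Walther 2007). Gunasekar, Lee, Soudry, and Srebro (2018) gave examples in which steepest descent misses the interpolant of least norm.

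The closest lower bounds are those of Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023) for noiseless matching pursuit. They exhibit one slow run of one algorithm, and we borrow their idea of fitting a dictionary to a prescribed sequence of residuals. Here every run of every algorithm in a class must fail on the same noisy data. Zhang, Wainwright, and Jordan (2017) proved a lower bound of order $n^{-1/2}$ for certain local minima of separably penalized least squares. Our lower bounds are polynomially larger than $n^{-1/2}$.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, statements about derivatives hold almost everywhere, and $c,C$ are positive constants not depending on $n$.

## 2. ORDERED TRAJECTORIES AND THEIR PREDICTION ERROR

### 2.1 EXAMPLES

Every trajectory of the form $\dot\beta_j=\mathrm{sgn}(g_j)\psi_t(|g_j|)$, with $\psi_t$ nonnegative and nondecreasing, is ordered. This covers gradient flow, sign descent, and clipped or thresholded gradients.

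Steepest descent is ordered for every norm invariant under permutations and sign changes, even if the norm varies with $t$. Indeed, if (1.2) or (1.3) failed, a sign change or a signed transposition of $\dot\beta$ would increase $\langle g,\dot\beta\rangle$ without changing its norm.

Zhang (2007, sec. 2.1) showed that the small-step limit of TGD need not solve the differential equation suggested by its update. The next fact makes a description of that limit unnecessary.

**Proposition 1.** *Consider polygonal paths, parameterized by $\ell_1$ length, in which each increment satisfies (1.2) and (1.3) for the gradient at its starting point. Every locally uniform limit of such paths, as the largest step length tends to zero, is $\kappa$-ordered.*

**Proof:** Suppose $|g_i(t)|>\kappa|g_j(t)|$ for the limit. Near $t$, all increments $h$ of sufficiently fine polygons satisfy the linear inequalities $\pm h_j\le\kappa\,\mathrm{sgn}(g_i(t))h_i$. These pass to the limit and give (1.3). The argument for (1.2) is the same. $\square$

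Thus all limit points of TGD are ordered, however the threshold is chosen at each step. With $\kappa>1$ the class also contains:

1. GGD $\dot\beta=Q(t)g$ with any positive diagonal kernel of condition number at most $\kappa^2$.
2. Every trajectory satisfying (1.2) that moves only coefficients with $|g_j|\ge g^*/\kappa$, including randomized selectors and selectors with memory.
3. Componentwise $L_2$-boosting with shrinkage $\nu<1$, linearly interpolated, with $\kappa=(1+\nu)/(1-\nu)$.

### 2.2 GREEDY PATHS AND THE STAGEWISE EXPONENT

A *dictionary* is a finite symmetric subset $V$ of a Euclidean space. Put $J(e)=\max_{v\in V}\langle v,e\rangle$. For $0<\tau\le1$, call $v$ *admissible* at $e$ if $\langle v,e\rangle\ge\tau J(e)$. A *$\tau$-greedy path* from $f$ is a curve
$$
e(t)=f-\sum_{v\in V}b_v(t)v,
$$
where each $b_v$ is absolutely continuous and nondecreasing, $b_v(0)=0$, and $\dot b_v>0$ only when $v$ is admissible. Its *length* is $\sum_v b_v(t)$. This is a continuous form of the weak greedy algorithm of Temlyakov (2000).

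The *stagewise path* is the 1-greedy path parameterized by length. It is the unique solution of
$$
\dot r(s)\in-\partial J(r(s)),\qquad r(0)=f.
$$
For $V=\{\pm x_j\}$ and $f=y$, it is the residual of forward stagewise regression, which is an ordered trajectory.

Let $\alpha$ be the supremum of all $a\in(0,1]$ for which there is a constant $C_a$ such that
$$
\|r(s)\|^2\le C_a\,J(r(s))^a \tag{2.1}
$$
for every dictionary $V$ in a unit ball, every $f\in\mathrm{conv}\,V$, and every $s\ge0$. This absolute constant is defined by a single noiseless algorithm.

### 2.3 MAIN RESULTS

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For each fixed $\kappa\ge1$ there are models (1.1), with $\log p=O(\log^2n)$ and two nonzero coefficients in $\beta^*$, such that with probability tending to one*
$$
\mathrm{Err}(\beta(t))\ge n^{-1/2+c_0/\{\kappa\log(2\kappa)\}}
$$
*simultaneously for all $\kappa$-ordered trajectories and all $t$.*

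**Theorem 2.** *The constant $\alpha$ satisfies $2/3\le\alpha\le21/25$.*

*(i) For $0<a<\alpha$ there are constants $A,C$, depending only on $a$, such that in every model (1.1) forward stagewise regression, stopped as soon as $g^*\le A\lambda_0$, has $\mathrm{Err}\le C\lambda_0^{a}$ with probability at least $1-1/p$.*

*(ii) For $a>\alpha$ there are models (1.1), with $\log p=O(\log^2n)$ and two nonzero coefficients in $\beta^*$, such that with probability tending to one*
$$
\mathrm{Err}(\beta(t))\ge n^{-a/2}
$$
*simultaneously for all ordered trajectories and all $t$.*

**Remark.** In the models of both lower bounds, the LASSO has error $O(n^{-1/2}\log n)$ by (1.4). For $\log p=O(\log^2 n)$, Theorem 2 says that $\alpha/2$ is the exact worst-case exponent of the best ordered trajectory. An oracle choosing all thresholds, all symmetric norms and the stopping time does not improve on the exponent of forward stagewise regression.

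## 3. REDUCTION OF ORDERED TRAJECTORIES TO GREEDY PATHS

The design will contain each element of a dictionary at many scales, with many more copies at smaller scales. Suppose a trajectory moves a column whose element is far from the best. The next smaller copies of the best element have larger gradients, so (1.3) forces them to move as well, and they are far more numerous. Lowering a threshold therefore does little more than change the scale at which a greedy step is taken. Columns that fit only noise prevent the threshold from being lowered indefinitely.

**Proposition 2.** *Fix $\kappa\ge1$ and $0<\tau<1/\kappa$. For each $n$, let $V$ be a dictionary in the unit ball with $|V|=O(\log n)$, and let $f\in V$ satisfy $J(f)\ge n^{-1/2}$. If $\kappa>1$, assume also that $\|v\|\le n^{-1/5}$ for all $v\in V$. Let $m_n$ be the infimum of $\|e(t)\|$ over all $\tau$-greedy paths from $f$ along which $J\ge n^{-1/2}$. Then there are models (1.1), with $\log p=O(\log^2n)$ and two nonzero coefficients in $\beta^*$, such that with probability tending to one*
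$$
\mathrm{Err}(\beta(t))^{1/2}\ge\min\{n^{-1/8},\ m_n-n^{-1/2}\}
$$
*for all $\kappa$-ordered trajectories and all $t$.*

**Proof:** Let $n$ be large.

*Step 1: The design.* Put $\rho=(\kappa\tau)^{1/3}<1$, and let $K$ be the least integer with $\rho^K\le1/n$. Let $V^+$ contain one element of each pair $\pm v$, with $f\in V^+$. Embed $H=\mathrm{span}\,V$ in $\mathbb R^n$. In $H^\perp$ choose an orthonormal system consisting of vectors $w_{v,k}$, for $v\in V^+$ and $0\le k\le K$, and vectors $u_i$, for $i\le n/2$.

The columns of scale $k$ are $n^{2k}$ copies of each of
$$
x_{v,k,\pm}=\rho^kv\pm s_{v,k}w_{v,k},\qquad s_{v,k}=(1-\rho^{2k}\|v\|^2)^{1/2}.
$$
The remaining columns are $n^{2K+2}$ copies of each $u_i$. All columns have norm one, and $\log p=O(\log^2n)$. Let $\beta^*$ put weight $1/2$ on each of $x_{f,0,\pm}$, so that $X\beta^*=f$.

Put $\theta=\frac12(\log n/n)^{1/2}$ and $\nu=(\log n)^{1/4}n^{-1/2}=o(\theta)$. We work on the event where:

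- $\|\varepsilon\|\le2$;
- $|\langle u,\varepsilon\rangle|\le\nu$ for all $u$ in $V$, in $\{w_{v,k}\}$, and in a fixed orthonormal basis of $H$;
- $\sum_i(|\langle u_i,\varepsilon\rangle|-\theta)_+^2\ge n^{-1/4}$.

Its probability tends to one. The second condition involves only $O(\log^2n)$ Gaussian variables. For the third, the number of $i$ with $|\langle u_i,\varepsilon\rangle|\ge\theta+n^{-1/2}$ is binomial with mean $n^{7/8+o(1)}$.

*Step 2: Overfitting.* Fix a $\kappa$-ordered trajectory and a time $t_1$, and write $R=y-X\beta$. By (1.2), $\|R\|$ is nonincreasing, so
$$
\|R\|\le3,\qquad \int\sum_j|g_j||\dot\beta_j|\,dt\le9/2. \tag{3.1}
$$
Each $|\langle u_i,R\rangle|$ is also nonincreasing, since only copies of $u_i$ change it. If all of these are at most $\theta$ at $t_1$, then
$$
\mathrm{Err}(\beta(t_1))\ge\sum_i\langle u_i,X\beta(t_1)\rangle^2\ge n^{-1/4},
$$
as required. We may therefore assume that some $u_i$ has absolute gradient above $\theta$ throughout $[0,t_1]$.

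*Step 3: Columns with small gradients barely move.* Put
$$
\Theta_k=\kappa^{-1}\max\{\theta,\ \rho^{k+1}J(R)\}.
$$
Call the motion of a column of scale $k$ *minor* when $|g_j|<\Theta_k$. At such a time, at least $n^{2k+2}$ columns have absolute gradient exceeding both $\theta$ and $\kappa|g_j|$. If $\rho^{k+1}J(R)\le\theta$, which always holds for $k=K$, take the copies of $u_i$. Otherwise choose $v\in V^+$ with $|\langle v,R\rangle|=J(R)$. One of $x_{v,k+1,\pm}$ has absolute gradient at least $\rho^{k+1}J(R)$, and we take its copies.

By (1.3), $|\dot\beta_j|\le\kappa n^{-2k-2}\sum_{l:|g_l|>\theta}|\dot\beta_l|$. Summing over the columns of all scales and using (3.1), the total variation of all minor motion is at most
$$
\kappa|V|(K+1)n^{-2}\,\frac{9}{2\theta}\le\frac1n. \tag{3.2}
$$

*Step 4: The directions $w_{v,k}$.* Fix $(v,k)$ and write $s=s_{v,k}$, $\omega=\langle w_{v,k},R\rangle$ and $G=\rho^k\langle v,R\rangle$. The gradients of $x_{v,k,\pm}$ are $G\pm s\omega$. If $b_\pm$ are the sums of the coefficients of their copies, then $\dot\omega=-s(\dot b_+-\dot b_-)$. Put $b=b_++b_-$.

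Call a motion that is not minor *direct* if $\mathrm{sgn}(\dot\beta_j)G\ge\rho\Theta_k$, and *indirect* otherwise. An indirect motion of $x_{v,k,\pm}$ has
$$
\pm\,\mathrm{sgn}(\dot\beta_j)\,s\omega>(1-\rho)\Theta_k, \tag{3.3}
$$
so it reduces $|\omega|/s$ at rate $|\dot\beta_j|$. Let $h$ be the sum of the direct velocities, all of which have the sign of $G$. We construct $\tilde b$ close to $b$, with $\tilde b(0)=0$, whose derivative is a nonnegative multiple of $h$.

If $\kappa=1$, then $g_i>g_j$ implies $\dot\beta_i\ge\dot\beta_j$. Hence $\omega\dot\omega\le0$ and $|\omega|\le\nu$, which excludes (3.3). Take $\tilde b=\int h\,dt$. By (3.2), the differences $|b-\tilde b|$ sum over $(v,k)$ to at most $1/n$.

If $\kappa>1$, consider the projection of $R$ on the span of $H$ and the $w_{v,k}$. Its norm is nonincreasing by (1.2) and is initially at most $2n^{-1/5}$. Thus $|G|\le2n^{-2/5}$. When $s|\omega|>|G|$, (1.2) gives $\omega\dot\omega\le0$. Since $s^2\ge1/2$, it follows that $|\omega|/s\le\delta:=4n^{-2/5}$ at all times. Let $\chi$ be truncation to $[-1,1]$ and solve
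$$
d\tilde b/dt=h+|h|\,\chi\{(b-\tilde b)/\delta\}.
$$
Write $h_1$ and $h_2$ for the total indirect and minor speeds of this pair. While $|b-\tilde b|\ge\delta$,
$$
\frac d{dt}|b-\tilde b|\le h_1+h_2-|h|,\qquad \frac d{dt}\frac{|\omega|}s\le-h_1+h_2+|h|.
$$
Adding these and integrating from the last time that $|b-\tilde b|\le\delta$ gives $|b-\tilde b|\le2\delta+2/n$.

*Step 5: The greedy path.* Restore the indices $(v,k)$. The projection of $X(\beta^*-\beta)$ on $H$ is $e=f-\sum\rho^kb_{v,k}v$. Put $\tilde e=f-\sum\rho^k\tilde b_{v,k}v$. By Step 4, $\|e-\tilde e\|$ is at most $1/n$ if $\kappa=1$ and is $O(n^{-3/5}\log^2n)$ if $\kappa>1$. In both cases it is at most $n^{-1/2}$. Hence $\langle v,R\rangle=\langle v,\tilde e\rangle+o(\theta)$ uniformly over $V$.

The path $\tilde e$ subtracts $v\in V$ only when $\rho^k\langle v,R\rangle\ge\rho\Theta_k$ for some $k$. Then $\langle v,R\rangle\ge(\rho^2/\kappa)\max\{\theta,J(R)\}$, and therefore
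$$
\langle v,\tilde e\rangle\ge(\rho^3/\kappa)\max\{\theta,J(\tilde e)\}=\tau\max\{\theta,J(\tilde e)\}.
$$
So $\tilde e$ is $\tau$-greedy and moves only while $J(\tilde e)\ge\tau\theta\ge n^{-1/2}$. By continuity $J(\tilde e)\ge n^{-1/2}$ throughout. Consequently $\mathrm{Err}(\beta(t_1))^{1/2}\ge\|e(t_1)\|\ge m_n-n^{-1/2}$. $\square$

It remains to find dictionaries on which *every* greedy path is poor. We repeatedly use the fact that inadmissibility is an open condition. To show that some elements are not used in a time interval, it suffices to show that they are inadmissible as long as none of them has been used.

## 4. A DICTIONARY FOR ARBITRARY TOLERANCE

**Proposition 3.** *Let $0<\tau\le1$, $L=8/\tau$, $q=1/(2L)$, and define $\zeta>0$ by $q^{-2\zeta}=1+1/(2L)$. For $0<\mu<1/2$ there are a dictionary $V$ in the unit ball with $|V|\le C\log(1/\mu)$ and an $f\in V$ with $\|f\|\ge q$, such that*
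$$
\|e(t)\|^2\ge c\mu^{1-\zeta}
$$
*on every $\tau$-greedy path from $f$ along which $J\ge\mu$. The constants depend only on $\tau$.*

**Proof:** Let $d\ge2$ be the least integer with $L(2q^2)^d<\tau\mu$, and let $u_1,\dots,u_d$ be orthonormal. Define
$$
h_k=\sum_{i>k}q^iu_i,\qquad f=h_0,\qquad v_0=-h_0,\qquad v_k=Lq^ku_k-h_k\quad(1\le k\le d),
$$
and let $V=\{\pm v_k\}$. Write the path as $e=f-\sum_kb_kv_k$ with signed coefficients, and put
$$
S_k=1+b_0+\dots+b_k,\qquad z_k=q^k\langle u_k,e\rangle=q^{2k}(S_{k-1}-Lb_k),\qquad Z_k=\sum_{i>k}z_i .
$$
Then $\langle v_0,e\rangle=-Z_0$, and for $k\ge1$
$$
\langle v_k,e\rangle=Lz_k-Z_k=LZ_{k-1}-(L+1)Z_k.
$$
Induction gives $|Z_k|\le J$. We record
$$
|z_k|\le\frac{2J}L,\qquad \Big(1+\frac1L\Big)S_{k-1}=S_k+\frac{z_k}{Lq^{2k}}. \tag{4.1}
$$

As long as $b_i=0$ for all $i\ge k$, we have $|\langle v_i,e\rangle|\le Lq^{2k}|S_{k-1}|$ for those $i$. These elements are therefore unused before
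$$
T_k=\inf\{t:\tau J\le Lq^{2k}|S_{k-1}|\}.
$$
Here $0=T_1\le T_2\le\cdots$. If $T_k$ is reached, put $\sigma_k=|S_{k-1}(T_k)|$, so that $\sigma_1=1$.

Consider the stage $T_k\le t<T_{k+1}$, with $k<d$. There $|Z_k|\le2q^{2k+2}|S_k|\le2J/L$, so $|Z_{k-1}|\le4J/L=\tau J/2$. Let $x$ be the projection of $e$ on $u_1,\dots,u_{k-1}$. Only $v_0,\dots,v_{k-1}$ change $x$, and each of them equals $-h_{k-1}$ outside these coordinates. Hence an admissible $\pm v_j$ with $j<k$ has inner product at least $\tau J/2$ with $x$.

On the other hand, (4.1) gives $\|x\|\le\tau J/(2q^{k-1})$. So $\|x\|$ falls by at least $q^{k-1}$ per unit of length spent on these elements. Their total length during the stage is thus at most
$$
\frac{\tau J(e(T_k))}{2q^{2k-2}}\le\frac{Lq^2\sigma_k}2=\frac{\sigma_k}{8L}. \tag{4.2}
$$
This also bounds the change in $S_{k-1}$.

At $T_{k+1}$, the inequality in (4.1) gives $|z_k|/(Lq^{2k})\le q^2\sigma_{k+1}/4$. The identity in (4.1), together with (4.2), yields
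$$
\{1+1/(2L)\}\sigma_k\le\sigma_{k+1}\le2\sigma_k. \tag{4.3}
$$
Whenever $T_k$ is reached,
$$
\tau\mu\le Lq^{2k}\sigma_k\le L(2q^2)^k. \tag{4.4}
$$
So $T_d$ is never reached, and every time belongs to a stage $k<d$.

In stage $k$ we have $\langle u_{k+1},e\rangle=q^{k+1}S_k$. By (4.1) and (4.2),
$$
\sigma_k\le(1+1/L)|S_{k-1}|\le2q^{-k-1}\|e\|.
$$
By (4.3), $\sigma_k\ge1$ and $q^{2k\zeta}\sigma_k\ge q^{2\zeta}\ge1/2$. With (4.4), this gives
$$
\|e\|^2\ge\frac{q^2}4\,q^{2k}\sigma_k^2\ge\frac{q^2}8(q^{2k}\sigma_k)^{1-\zeta}\ge\frac{q^2}8\Big(\frac{\tau\mu}L\Big)^{1-\zeta}.\qquad\square
$$

**Proof of Theorem 1:** Apply Proposition 3 with $\tau=1/(2\kappa)$ and $\mu=n^{-1/10}$, and multiply $V$ and $f$ by $n^{-1/5}$. This multiplies both $J$ and $\|e\|^2$ by $n^{-2/5}$. Since $J(f)\ge\|f\|^2\ge q^2n^{-2/5}$, Proposition 2 applies, with $m_n^2\ge cn^{-1/2+\zeta/10}$. The error is thus at least $n^{-1/2+\zeta/11}$ for large $n$. Finally,
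$$
\zeta=\frac{\log\{1+1/(32\kappa)\}}{2\log(32\kappa)}
$$
is at least an absolute constant times $1/\{\kappa\log(2\kappa)\}$. $\square$

## 5. THE RATE OF FORWARD STAGEWISE REGRESSION

### 5.1 MONOTONICITY AND STABILITY

We use the following facts on convex gradient flows (Brézis 1973, Theorems 3.1 and 3.2). The stagewise path exists and is unique. Its velocity is minus the element of least norm in $\partial J(r)$, so it takes finitely many values. Its speed is nonincreasing, and $dJ(r)/ds=-\|\dot r\|^2$.

Also $d\|r\|^2/ds=-2J(r)$ and $J(r)\le\|\dot r\|\|r\|$. Comparing logarithmic derivatives gives the known fact (see Bungert and Burger 2020) that
$$
J(r)/\|r\|\ \text{ is nonincreasing while } r\ne0. \tag{5.1}
$$
If $f\in\mathrm{conv}\,V$, a greedy path of length $s$ ends in $(1+s)\,\mathrm{conv}\,V$, so
$$
\|e(s)\|^2\le(1+s)J(e(s)). \tag{5.2}
$$
As in DeVore and Temlyakov (1996), this implies for the stagewise path that
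$$
(1+s)\|r(s)\|\le\|f\|. \tag{5.3}
$$

**Lemma 1.** *A $\tau$-greedy path $e$ and the stagewise path $r$, both started at $f$ and parameterized by length, satisfy $\|e(s)-r(s)\|^2\le(1/\tau-1)\|f\|^2$.*

**Proof:** Put $u=-\dot e$ and $v=-\dot r$, both in $\mathrm{conv}\,V$. Then $\langle u-v,r\rangle\le0$ and $\langle v,e\rangle\le J(e)\le\langle u,e\rangle/\tau$. Hence
$$
\frac d{ds}\|e-r\|^2=2\langle v-u,e-r\rangle\le2\Big(\frac1\tau-1\Big)\langle u,e\rangle=-\Big(\frac1\tau-1\Big)\frac d{ds}\|e\|^2 .
$$
Integration completes the proof. $\square$

### 5.2 BOUNDS ON THE EXPONENT

Inequalities (5.2) and (5.3) give $\|r\|^3\le\|f\|J(r)$, so $\alpha\ge2/3$.

For the other bound let $\gamma=21/8$. In $L^2$ of the measure $x^{1/\gamma}dx/\Gamma(1+1/\gamma)$ on $(0,\infty)$, let $r(s)$ be the function $s\exp(-s^{2\gamma}x)$, and let $v(s)=-\dot r(s)$. Then
$$
\langle r(s),r(t)\rangle=\frac{st}{(s^{2\gamma}+t^{2\gamma})^{1+1/\gamma}},\qquad
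\langle r(s),v(t)\rangle=s^{-2\gamma-1}\psi\{(t/s)^{2\gamma}\},
$$
where $\psi(w)=\{(2\gamma+1)w-1\}(1+w)^{-2-1/\gamma}$. The derivative of $\psi$ has the sign of $1-w$. Moreover $\psi(0)=-1$, $\psi(\infty)=0$ and $\psi(1)=\gamma2^{-1-1/\gamma}>1$. Also $0\le\langle r(s),r(1)\rangle\le s^{-2\gamma-1}$. So for $s\ge1$, $v(s)$ maximizes the inner product with $r(s)$ over the set $\{\pm r(1)\}\cup\{\pm v(t):t\ge1\}$. This set is bounded, since $\|v(t)\|$ is proportional to $t^{-\gamma-1}$.

Fix $T>1$. Form a finite dictionary from $\pm r(1)$ and a symmetric $\delta$-dense subset of $\{\pm v(t):1\le t\le T\}$. Let $\tilde r$ be its stagewise path, started from $r(1)$ at time 1. The computation in Lemma 1 gives $d\|\tilde r-r\|^2/ds\le2\delta\|r(1)\|$ on $[1,T]$. As $\delta\to0$, therefore,
$$
\|\tilde r(T)\|^2\to2^{-1-1/\gamma}T^{-2\gamma},\qquad J(\tilde r(T))\to\psi(1)T^{-2\gamma-1}.
$$
One fixed rescaling puts all these dictionaries in the unit ball. Letting $T\to\infty$ in (2.1) gives $\alpha\le2\gamma/(2\gamma+1)=21/25$.

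### 5.3 PROOF OF THEOREM 2(i)

Choose $a<a'<\alpha$, and put $2\gamma=a/(1-a)$ and $2\gamma'=a'/(1-a')$. For dictionaries in the unit ball and $f\in\mathrm{conv}\,V$, (2.1) and $d\|r\|^2/ds=-2J$ give $\|r(s)\|\le Cs^{-\gamma'}$. We claim that
$$
\|r(s)\|\le C\|f\|s^{-\gamma'} \tag{5.4}
$$
for every dictionary and every $f\in\mathrm{conv}\,V$.

To see this, rescale $V$ and $f$ together so that $\|f\|=1$. Since $J(r)$ and the speed are nonincreasing, $J(r(1))\le1/2$ and the speed after time 2 is at most one. The velocities after time 2 and the vector $r(2)/3$, with their negatives, form a dictionary contained in both $\mathrm{conv}\,V$ and the unit ball. The curve $r(2+3s)/3$ is a stagewise path for it, which proves (5.4).

Choose $B>2$ so that the right side of (5.4) at $s=B-1$ is at most $B^{-\gamma}\|f\|/2$. Choose $\tau<1$ with $(1/\tau-1)^{1/2}\le B^{-\gamma}/2$. By Lemma 1, every $\tau$-greedy path from $f\in\mathrm{conv}\,V$ has $\|e(B-1)\|\le B^{-\gamma}\|f\|$. Apply this successively to the paths $B^{-k}e(B^k-1+B^ks)$, which start in $\mathrm{conv}\,V$. We obtain $\|e(s)\|\le C\|f\|(1+s)^{-\gamma}$. If $\|f\|\le1$, eliminating $s$ by (5.2) gives
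$$
\|e(s)\|^2\le CJ(e(s))^a. \tag{5.5}
$$

Now take $V=\{\pm x_j\}$, $f=X\beta^*$ and $A=(1+\tau)/(1-\tau)$, and suppose $\|X^{tr}\varepsilon\|_\infty\le\lambda_0$. Put $e=f-X\beta$ along forward stagewise regression. While $g^*>A\lambda_0$, each signed column $v$ in use satisfies
$$
\langle v,e\rangle\ge g^*-\lambda_0\ge\tau(g^*+\lambda_0)\ge\tau J(e),
$$
so $e$ is $\tau$-greedy. The stopping time is finite because the squared residual norm decreases at rate $2g^*$. At that time $J(e)\le(A+1)\lambda_0$, and (5.5) completes the proof. $\square$

## 6. THE MATCHING LOWER BOUND

A slow stagewise path does not by itself give a dictionary suitable for Proposition 2. For fixed $\tau<1$, the deviation allowed by Lemma 1 is eventually much larger than the residual. We therefore take one finite piece of a slow path and add elements that remove the accumulated deviation at its end. This costs only an absolute constant factor, however long the piece is. Copies of the piece can then be joined in series.

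### 6.1 ONE STAGE

Fix $\alpha<a<1$. Since (2.1) fails, there are a dictionary $V_0$ in the unit ball and an $f_0\in\mathrm{conv}\,V_0$ whose stagewise path has $\sup_s\|r\|^2/J_0(r)^a\ge10^{10}$. Here $J_0$ is the function $J$ of $V_0$. Adjoining $\pm f_0$ does not change $J_0$, so assume $f_0\in V_0$.

On $H_0=\mathrm{span}\,V_0$ the function $J_0$ is a norm. Hence $r$ vanishes in finite time, and $\|r\|^2/J_0(r)^a$ tends to zero there. Let $\ell$ maximize this ratio, and put
$$
R=\|r(\ell)\|,\qquad\lambda=J_0(r(\ell)),\qquad\phi=r(\ell)/\lambda .
$$
Then
$$
R^2\ge10^{10}\lambda^a,\qquad\lambda<1,\qquad|\langle v,\phi\rangle|\le1\quad(v\in V_0). \tag{6.1}
$$
By (5.2) and (5.3), $R\le10^{-10}\|f_0\|$. So there is an $s_1<\ell$ at which $R_1=\|r(s_1)\|$ satisfies $R_1^2=3R^2/2$. Put
$$
\lambda_1=J_0(r(s_1)),\qquad\rho_1=\lambda_1/R_1,\qquad N=\langle r(s_1),\phi\rangle .
$$
By (5.1), $\lambda/R\le\rho_1\le1$. The next lemma compares residuals at two times, a device familiar from upper bounds for greedy algorithms (Sil'nichenko 2004).

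**Lemma 2.** *We have $N\ge(9/8)R_1/\rho_1$ and $3/4\le N\lambda/R^2\le5/4$.*

**Proof:** The choice of $\ell$ gives $m:=\lambda_1/\lambda\ge3/2$. Since $J_0(r)\ge\lambda$ on $[s_1,\ell]$, we have $\ell-s_1\le R^2/(4\lambda)$. Moreover $r(s_1)-r(\ell)\in(\ell-s_1)\,\mathrm{conv}\,V_0$. Taking inner products with $r(s_1)$ and with $r(\ell)$ gives
$$
N\lambda\ge R^2\max\{3/2-m/4,\ 3/4\}.
$$
Thus $N\lambda_1/R_1^2\ge\max\{m-m^2/6,\ m/2\}\ge9/8$. The upper bound is the Cauchy–Schwarz inequality. $\square$

Put $\eta=\lambda/(10R)\le\rho_1/10$ and $\eta'=\eta\|f_0\|/200$. Write the points of $H_0\oplus\mathbb R\oplus\mathbb R$ as $(x,z,w)$. Since $\eta\|\phi\|=1/10$, the map
$$
Ur=\big(Pr,\ \eta\langle r,\phi\rangle,\ \eta'\langle r,\phi\rangle\big),\qquad P=\{I-(\eta^2+\eta'^2)\phi\phi^{tr}\}^{1/2},
$$
is a well-defined linear isometry. Choose a finite symmetric set $\Xi\subset H_0$ with
$$
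0.97\rho_1\|x\|\le\max_{\xi\in\Xi}\langle\xi,x\rangle\le0.98\rho_1\|x\|\qquad(x\in H_0).
$$
Let $V_1$ consist of the *carriers* $Uv$, $v\in V_0$, and the *cleaners* $(\xi,\pm1.05\eta,0)$, $\xi\in\Xi$. It lies in the unit ball. By (6.1), the last two coordinates of a carrier are bounded in absolute value by $\eta$ and $\eta'$. The function $J_1$ of $V_1$ satisfies
$$
J_1(x,z,w)\ge0.97\rho_1\|x\|+1.05\eta|z|. \tag{6.2}
$$

**Lemma 3.** *The stagewise path of $V_1$ from $Uf_0$ reaches, at a finite time $s_2$, a point $(0,z_2,w_2)$ with $z_2>0$ and*
$$
3\cdot10^{-5}R\le w_2/\|f_0\|\le R/2.
$$
*On $[0,s_2]$ it satisfies $J_1>0$ and $|w|\le|z|/3$.*

**Proof:** For $s\le s_1$, the inner product of a cleaner with $Ur(s)$ is at most
$$
(0.98\rho_1+0.105\eta)\|r(s)\|\le\rho_1\|r(s)\|\le J_0(r(s)),
$$
by (5.1). So the path equals $Ur(s)$ on $[0,s_1]$, where $|w|\le|z|/200$. At $s_1$ it has $\|x\|\le R_1$, $z=\eta N$ and $w=\eta'N$.

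The speeds of $z$ and $w$ are at most $1.05\eta$ and $\eta'$. On $[s_1,s_1+0.92N]$, therefore,
$$
z\ge0.03\eta N,\qquad0.08\eta'N\le w\le1.92\eta'N\le z/3. \tag{6.3}
$$
There the last two coordinates contribute at most $1.05\eta z$ to the inner product with any element of $V_1$. By (6.2), every maximizing element has inner product at least $0.97\rho_1\|x\|$ with $(x,0,0)$. So $\|x\|$ decreases at rate at least $0.97\rho_1$ until it vanishes. By Lemma 2 this takes time at most $R_1/(0.97\rho_1)<0.92N$. The bounds on $w_2$ follow from (6.3) and $0.075R\le\eta N\le0.125R$. $\square$

### 6.2 STAGES IN SERIES

**Proposition 4.** *For $\alpha<a<1$ there are $\tau<1$ and $c,C>0$ with the following property. For $0<\mu<1/2$ there are a dictionary $V$ in the unit ball with $|V|\le C\log(1/\mu)$ and an $f\in V$ with $\|f\|\ge c$, such that*
$$
\|e(t)\|^2\ge c\mu^a
$$
*on every $\tau$-greedy path from $f$ along which $J\ge\mu$.*

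**Proof:** Let $d$ be the least integer with $\lambda^d\le\mu$, and put $q=\eta/2$. Take orthogonal copies $E_0,\dots,E_{d-1}$ of $H_0\oplus\mathbb R$, and a further line $E_d$ spanned by a unit vector $\omega_d$. For $k=d-1,\dots,0$, define an isometry $W_k$ and a unit vector $\omega_k$ by
$$
W_k(x,z,w)=(x,z)_{E_k}+w\,\omega_{k+1},\qquad\omega_k=W_kUf_0/\|f_0\|.
$$
The elements of *level* $k$ are those of $q^kW_kV_1$. Let $V$ be the union of the levels, and let $f=\|f_0\|\omega_0\in V$. We take $\tau>0.99$ sufficiently close to one. Its choice below depends only on the objects of Section 6.1, and not on $d$ or $k$.

For $k+1<d$, level $k+1$ contains $\pm q^{k+1}\|f_0\|\omega_{k+1}=\pm100q^k\eta'\omega_{k+1}$. Hence, for every $e$,
$$
q^k\eta'|\langle\omega_{k+1},e\rangle|\le J(e)/100. \tag{6.4}
$$
Since $qR\le\lambda$, (6.4) also holds for $k=d-1$ whenever $|\langle\omega_d,e\rangle|\le R^d$ and $J(e)\ge\mu$.

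*Step 1: Finished levels stay finished.* Put $\delta=\eta/100$. Call level $k$ *finished* if the $E_k$ component $(x,z)$ of $e$ has $z>0$ and $\|x\|\le\delta z$. Suppose levels $0,\dots,l$ are finished at some time. If $l=d-1$, suppose also that $|\langle\omega_d,e\rangle|\le R^d$ at that time. We claim that these levels remain finished and that their carriers are never used again.

As long as these carriers have not been used, (6.4) holds for all $k\le l$. If in addition $z>0$ and $\|x\|\le2\delta z$ in $E_k$, then by (6.2) a carrier of level $k$ has inner product with $e$ at most
$$
q^k(\|x\|+\eta z)+J/100\le(1.02/1.05+0.01)J<\tau J.
$$
So the carriers remain unused while these enlarged conditions hold for all $k\le l$. During that time, the $E_k$ component is changed only by cleaners of level $k$.

Where $\delta z\le\|x\|\le2\delta z$, an admissible cleaner satisfies
$$
\langle\xi,x\rangle\ge0.97\tau\rho_1\|x\|-1.05(1-\tau)\eta z\ge\{0.97\tau\rho_1-105(1-\tau)\}\|x\|\ge\rho_1\|x\|/2
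$$
for $\tau$ close to one. Its use lowers $\|x\|$ at rate at least $q^k\rho_1/2$ and changes $\delta z$ at the smaller rate $1.05q^k\eta\delta$. Thus $\|x\|-\delta z$ cannot become positive. Nor can $z$ approach zero, because an admissible cleaner has inner product at least $\tau\mu$ with $(x,z)$. This proves the claim.

*Step 2: Passage through one level.* Suppose that at some time all levels below $k$ are finished, and that the projection of $e$ on $E_k\oplus\dots\oplus E_d$ equals $M_k\omega_k$ with
$$
(10^{-5}R)^k\|f_0\|\le M_k\le R^k. \tag{6.5}
$$
This holds initially with $k=0$. Assume $k<d$. By Step 1, only elements of levels at least $k$ change the projection afterward.

Until an element of level above $k$ is used, the projection has the form $(M_k/\|f_0\|)W_k\bar e$, where $\bar e=(x,z,w)$ is a $\tau$-greedy path for $V_1$ from $Uf_0$. By Lemma 1, $\bar e$ is within $(1/\tau-1)^{1/2}$ of the path of Lemma 3 at equal lengths.

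On that path, up to $s_2$, $J_1$ is bounded away from zero and $q|w|\le J_1/6$ by (6.2). For $\tau$ close to one, therefore, $q|w|\le J_1(\bar e)/2$ until the length of $\bar e$ reaches $s_2$. Elements of level above $k$ have norm at most $q^{k+1}$ and are orthogonal to $E_0,\dots,E_k$. Their inner products with $e$ are thus at most $J(e)/2$, and they are not used.

If the length of $\bar e$ reaches $s_2$, Lemmas 1 and 3 show, for $\tau$ close to one, that level $k$ is finished. They also show that the projection on the later spaces is $M_{k+1}\omega_{k+1}$, with $10^{-5}R\le M_{k+1}/M_k\le R$. This is (6.5) for $k+1$. Until then $\|e\|\ge10^{-5}RM_k$, because the path of Lemma 3 has norm at least $w_2$ on $[0,s_2]$.

*Step 3: Conclusion.* If the path completes all $d$ levels, its $E_d$ component stays equal to $M_d\omega_d$ by Step 1. Whether or not this happens, (6.5) and (6.1) give, at all times,
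$$
\|e\|^2\ge\|f_0\|^2(10^{-10}R^2)^d\ge\|f_0\|^2\lambda^{ad}\ge\|f_0\|^2\lambda^a\mu^a.\qquad\square
$$

**Proof of Theorem 2(ii):** Choose $a'$ with $\alpha<a'<\min(a,1)$, and apply Proposition 4 with exponent $a'$ and $\mu=n^{-1/2}$. Since $J(f)\ge\|f\|^2\ge c^2$, Proposition 2 applies with $\kappa=1$ and $m_n^2\ge cn^{-a'/2}$. As $a>a'>2/3$ and $a'<1$, the resulting lower bound on the prediction error exceeds $n^{-a/2}$ for large $n$. $\square$

## 7. DISCUSSION

Neither defining condition can be dropped from the lower bounds. A piecewise linear LASSO path satisfies (1.3) with $\kappa=1$, since it moves only coefficients with $|g_j|=g^*$. It escapes the theorems by moving some of them against (1.2).

Conversely, (1.2) holds for the GGD with diagonal kernel $Q_{jj}=(\beta_j^2+p^{-2})^{1/2}$. This is mirror descent with the hyperbolic entropy of Ghai, Hazan, and Singer (2020), whose near-minimax behavior was established by Vaškevičius, Kanade, and Rebeschini (2020). The verification in our setting is short. With $\vartheta=\int g\,dt$, the trajectory is $\beta_j=p^{-1}\sinh\vartheta_j$. Put
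$$
F=p^{-1}\sum_j\cosh\vartheta_j,\qquad \Psi=F-\langle\beta^*,\vartheta\rangle+\log(2p).
$$
Then $F\ge\max(1,\|\beta\|_1)$, and $\|\vartheta\|_\infty\le\log(2pF)$ gives $\Psi\ge F/2$. On the event of (1.4), $\dot\Psi\le-\mathrm{Err}+4\lambda_0\Psi$. Integration against $e^{-4\lambda_0t}$ gives
$$
\inf_t\mathrm{Err}(\beta(t))\le4\lambda_0\{1+\log(2p)\}.
$$

Theorem 1 therefore gives a necessary condition for a path-finding method to have the worst-case exponent of the LASSO. It must sometimes move a coefficient against its own negative gradient, or it must depart from the order of the gradients by factors that are unbounded over the models (1.1).

Our results have several limitations. They concern in-sample prediction on worst-case designs, with repeated columns and $p=n^{O(\log n)}$. We have not proved the lower bounds for $p$ polynomial in $n$, and they say nothing against ordered trajectories on well-conditioned designs. The nested TGD, proportional gradient shrinkage and threshold ridge regression of Zhang (2007) need not be $\kappa$-ordered for a fixed $\kappa$, so they are not covered. The same is true of methods with momentum or unrestricted step lengths. Finally, we have not determined the numerical value of $\alpha$ within $[2/3,21/25]$, nor the best dependence on $\kappa$ in Theorem 1.
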